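# Optimal Rates for Verifying Approximate Equilibrium in Auctions with Interdependent Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pieroth and Sandholm (2024) use samples to bound how far a strategy profile is from an *ex ante* equilibrium under interdependent priors. Their main theorem needs bi-Lipschitz strategies and dispersed utilities. It also needs conditional priors that are close in total variation, which fails whenever nearby observations give different private values. We prove a bound that holds for all strategy profiles without dispersion, and we control how far it can exceed the true utility loss. With private values, or under a density condition, closeness in the Wasserstein distance suffices. For $d$-dimensional observations and conditional priors that are $\alpha$-Hölder in this distance, the error from $N$ samples is $\tilde O(N^{-\alpha/(\alpha+2d)})$. For the first-price combinatorial auction over $l$ items with private values, it is $\tilde O((2^l/N)^{\alpha/(\alpha+2d)})$. We show that this is optimal in both $N$ and $l$, up to powers of $\log N$. Exponentially many samples remain necessary when valuations are additive and bids are restricted to gross substitutes or to complements.

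## 1 Introduction

Most auctions in use are manipulable, and their equilibria are rarely known. Analysts therefore work with candidate strategies and ask how much a bidder could gain by deviating. When the prior is available only through samples, the answer takes the form of a *certificate*: a number, computed from the data, that bounds this gain with high probability. Its *excess* is the amount by which it overstates the gain.

Interdependent priors make the task difficult, because every observation gives a bidder a different belief and the data contain at most one draw from each. Pieroth and Sandholm (2024) partition the observation space and pool the samples within each cell. Their main result, Theorem 6.8, adds three terms per cell $B$ to the empirical gain. One involves the pseudo-dimension and one involves dispersion. The third, $\tau_B$, is the largest total variation distance between two beliefs in $B$.

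That theorem has three limitations. First, it applies only to differentiable bi-Lipschitz strategies, which excludes bids that are constant on an interval. Second, beliefs include the bidder's own valuation. If values are private and vary within a cell, then $\tau_B=1$, however small the cell. The authors consider the Wasserstein distance but expect it to be too weak for discontinuous utilities. Third, with $n$ bidders and $l$ items, their combinatorial bound becomes informative only at about $(n+1)^{4l}$ samples per cell. They ask whether substitutes or complements permit polynomial bounds.

### 1.1 Contributions

Our main result, Theorem 5.1, gives a certificate for arbitrary strategy profiles together with a bound on its excess. Its simplest case has the form of the earlier theorem, without the pseudo-dimension term, the dispersion term, or the regularity assumptions. The general case replaces total variation by weaker transport distances.

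Table 1 lists the resulting rates. The Wasserstein rates hold for first-price single-item, first-price combinatorial, discriminatory, and uniform-price auctions with arbitrarily correlated private values. They also hold for interdependent values under a density condition (Section 6). In particular, monotone strategies in a first-price auction with affiliated private values can be certified with excess $\tilde O(N^{-1/3})$, with no quantitative knowledge of the prior.

| Beliefs, as a function of the observation | Earlier bound | Our excess |
|---|---|---|
| $\alpha$-Hölder in total variation | same power of $N$, but with $(n+1)^{4l}$ in place of $2^l$, under regularity assumptions | $(2^l/N)^{\alpha/(2\alpha+d)}$ |
| $\alpha$-Hölder in Wasserstein distance | need not tend to zero | $(2^l/N)^{\alpha/(\alpha+2d)}$ |
| bounded Wasserstein variation, $d=1$ | need not tend to zero | $(2^l/N)^{1/3}$ |

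*Table 1: First-price auction over $l\ge1$ items with private values, ignoring logarithmic factors. The middle column is the earlier bound with its cell size optimized.*

Theorem 7.1 shows that all three rates are optimal up to powers of $\log N$, even for distinguishing an exact equilibrium from a profile with large loss. It also answers the question about substitutes and complements negatively for interdependent priors.

**Key challenges.** A discontinuous utility cannot be compared across beliefs that are close only in Wasserstein distance. We therefore replace it by a Lipschitz upper bound. This changes the utility of a fixed bid considerably, but changes the best-response utility only slightly.

Smoothing alone does not give the optimal rate. With one partition, the resulting bound is $N^{-\alpha/(2\alpha+2d)}$. We instead split the smoothed utility into nonnegative increments and give each increment its own partition. An increment can have large variance only at bids for which it has large mean, and such bids are far from optimal. Their suboptimality pays for their estimation error.

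## 2 Related research

**Sampling-based verification.** Balcan, Sandholm, and Vitercik (2019) estimate the gain from deviating from truthful bidding. Pieroth and Sandholm (2024) extend this to strategic bidding and interdependent priors. We adopt their model and their idea of pooling nearby observations. Fu and Lin (2020) learn the utilities of all monotone profiles in single-item auctions with independent values. They also note that one fixed profile requires only an estimate of the distribution of the highest competing bid. Our certificate uses the upward bias of an empirical optimum, as is standard in stochastic programming (Mak, Morton, and Wood, 1999).

**Continuity of revenue and pricing with covariates.** Hart and Nisan (2025) prove that optimal revenue has a square-root modulus of continuity in Wasserstein distance. They use a price-discounting argument that goes back to Nisan (see Balcan et al., 2008). Theorem 6.1 adapts that argument to a bidder's best response. Devanur, Huang, and Psomas (2016) learn prices from stochastically ordered signals. Xie, Zhu, and Shishkin (2023) find optimal rates for learning covariate-dependent prices when revenue is strongly concave. We estimate the optimal value and assume no concavity.

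**Multilevel estimation.** Telescoping sums combined with smoothing appear in multilevel Monte Carlo (Giles, Nagapetyan, and Ritter, 2015). Multiscale decompositions also appear in distribution regression (Tang and Yang, 2025). Paying for noise with a multiple of the mean is familiar from offset complexities (Liang, Rakhlin, and Sridharan, 2015). Our addition is to apply these ideas to an increasing family of smoothed utilities, for which the offsets combine into an average of smoothed best-response values.

**Lower bounds.** We use moment matching in the way Juditsky and Nemirovski (2002) do for testing positivity. Dughmi, Han, and Nisan (2014) show that learning near-optimal mechanisms under correlated item values takes exponentially many samples. Our construction must in addition be an exact equilibrium for all bidders, respect restricted bid spaces, and give the right power of $N$.

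## 3 Preliminaries

### 3.1 The model

There are $n\ge2$ agents. A prior generates their observations $o_i$ and valuations $\theta_i$, and agent $i$ bids $\beta_i(o_i)$. We receive $N\ge2$ independent samples of all observations, valuations, and bids. Values are *private* if $\theta_i$ is a function of $o_i$.

Fix an agent $i$ and drop its index. Let $y=\beta_{-i}(o_{-i})$ be the opponents' bids and put $z=(\theta,y)$. A bid $b\in\mathcal A$ has utility $u(b,z)\in[-1,1]$. The agent's *belief* $P_o$ is the conditional law of $z$ given $o$, and $P_of$ denotes the expectation of $f$ under it. The best-response utility and the *ex ante utility loss* are
$$
V(o)=\sup_{b\in\mathcal A}P_ou(b,\cdot),\qquad \tilde\ell=\mathbb E\,V(o)-\mathbb E\,u(\beta_i(o),z).
$$
All spaces are standard Borel, and utilities and strategies are Borel. By measurable selection, $\tilde\ell$ is the supremum of the gains from deviating to another strategy (Bertsekas and Shreve, 1978, Proposition 7.50). The profile is an *ex ante* $\varepsilon$-Bayesian Nash equilibrium if every agent's loss is at most $\varepsilon$.

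The bid space $\mathcal A$ lies in the unit ball of a normed space of dimension $D\ge1$. For $r\le1$ it therefore has an $r$-net of size at most $(3/r)^D$. Valuations carry a norm in which $u$ is $1$-Lipschitz, as is natural for quasilinear utilities. We compare opponents' bids by $\rho(y,y')=\|c(y)-c(y')\|$, where $c$ is a finite-dimensional Borel summary such as the highest competing bid. The choice $c(y)=y$ is always allowed.

Taking infima over couplings of $P$ and $P'$, define
$$
\begin{aligned}
W(P,P')&=\inf\mathbb E\big[\|\theta-\theta'\|+\rho(y,y')\big],\\
\operatorname{dist}_w(P,P')&=\inf\mathbb E\min\{2,\ \|\theta-\theta'\|+\rho(y,y')/w\}\qquad(0<w<\infty),\\
\operatorname{dist}_0(P,P')&=\inf\mathbb E\min\{2,\ \|\theta-\theta'\|+2\cdot\mathbf 1\{y\ne y'\}\}.
\end{aligned}
$$
Set $\operatorname{dist}_\infty=0$. Comparing the costs gives
$$
\operatorname{dist}_w\le\operatorname{dist}_0\le2d_{\rm TV},\qquad \operatorname{dist}_w\le W/w\quad(0<w\le1).\tag{1}
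$$

### 3.2 Concentration bounds

We use two standard results. The first is the inequality of McDiarmid (1989). If changing one of $N$ independent variables changes $f$ by at most $2J/N$, then
$$
\Pr(|f-\mathbb Ef|>Jt)\le2e^{-Nt^2/2}.\tag{2}
$$
The second follows from symmetrization and chaining (Pollard, 1990; Haussler, 1995). Let $z_1,\dots,z_k$ be independent, not necessarily identically distributed. If a class of $[-1,1]$-valued functions has pseudo-dimension at most $p$, with $p\ge1$, then for an absolute constant $C$,
$$
\mathbb E\sup_f\frac1k\sum_s\big(f(z_s)-\mathbb Ef(z_s)\big)\le C\sqrt{p/k}.\tag{3}
$$
We also need a one-sided Chernoff bound. We write $\operatorname{avg}$ for an arithmetic mean.

**Lemma 3.1.** *Let $z_1,\dots,z_k$ be independent, let $\mathcal F$ be a finite set of $[0,2]$-valued functions, and let $0<\lambda\le1$. Then*
$$
\mathbb E\max_{f\in\mathcal F}\ \operatorname*{avg}_s\big[(1-\lambda)\mathbb Ef(z_s)-f(z_s)\big]\le\frac{\log|\mathcal F|}{\lambda k}.
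$$

*Proof.* For $Y\in[0,2]$ we have $e^{-\lambda Y}\le1-\lambda Y+\lambda^2Y^2/2\le1-\lambda(1-\lambda)Y$. Hence $\mathbb Ee^{-\lambda Y}\le e^{-\lambda(1-\lambda)\mathbb EY}$. By independence, each average $\xi_f$ in the statement satisfies $\mathbb Ee^{\lambda k\xi_f}\le1$. Jensen's inequality gives $\exp(\lambda k\,\mathbb E\max_f\xi_f)\le|\mathcal F|$. ∎

## 4 Challenges for verification in Wasserstein distance

An example shows what closeness in Wasserstein distance can and cannot give.

**Example 4.1.** Consider a first-price single-item auction with highest competing bid $c$.

First let $\theta=1$. If $c=0$ surely, the best-response utility is $1$. Moving mass $\varepsilon$ to $c=\varepsilon$ lowers it to $1-\varepsilon$, although the belief moves by only $\varepsilon^2$. This is the bidding version of an example of Hart and Nisan (2025). Pooling $\alpha$-Hölder beliefs over cubes of side $h$ can thus cost $h^{\alpha/2}$. Balancing this against a sampling error of $(Nh^d)^{-1/2}$ gives $N^{-\alpha/(2\alpha+2d)}$.

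Next let $(\theta,c)$ equal $(1,\frac12)$ or $(0,\frac12+t)$ with equal probability. The best-response utility is $\frac14$ for small $t>0$ and $0$ for small $t<0$. With interdependent values and concentrated bids, it is not even continuous in $W$.

### 4.1 Sufficient properties for smoothed utilities

**Definition 4.2.** A *smoothing* of $u$ is a family $(u_w)_{w>0}$ such that $u\le u_w\le u_{w'}\le1$ for $w\le w'$, and
$$
|u_w(b,z)-u_w(b',z')|\le\|\theta-\theta'\|+\frac{\max\{\|b-b'\|,\rho(y,y')\}}w .
$$
Put $u_0=u$, $u_\infty=1$, and $V_w(o)=\sup_bP_ou_w(b,\cdot)$. Define $\operatorname{cost}(w)=\mathbb E[V_w(o)-V(o)]$. The smoothing is *$\sigma$-stable* if $\operatorname{cost}(w)\le\sigma w$ for all $w>0$.

Every mechanism has a smoothing, the classical Lipschitz envelope
$$
u_w(b,\theta,y)=\sup_{b',y'}\Big\{u(b',\theta,y')-\frac{\max\{\|b-b'\|,\rho(y,y')\}}w\Big\}.\tag{4}
$$
It does not depend on the prior. For any smoothing, integrating over a coupling gives
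$$
|Pu_w(b,\cdot)-P'u_w(b,\cdot)|\le\operatorname{dist}_w(P,P')\qquad(0\le w\le\infty).\tag{5}
$$
Stability will be needed only to bound the excess. The certificate is valid without it.

## 5 Verifying approximate equilibrium under interdependent priors

### 5.1 A multilevel bound on the *ex ante* utility loss

Write the agent's samples as $(o_t,z_t)$, $t\in[N]$, and let $P_t=P_{o_t}$. Fix a smoothing and choose:

- widths $0\le w_1<\dots<w_J<w_{J+1}=\infty$;
- a search set $\mathcal G\subseteq\mathcal A$ and a number $\gamma\ge0$ such that every bid is within distance $\gamma w_1$ of a point of $\mathcal G$;
- for each $j\in[J]$, a partition of $[N]$ into $K_j$ blocks, where $I_j(t)$ denotes the block containing $t$.

The partitions may depend on $o_1,\dots,o_N$, but on no other data. The remaining choices are made in advance.

The increments $\Delta_j=u_{w_{j+1}}-u_{w_j}$ take values in $[0,2]$ and satisfy $u_{w_1}=1-\sum_j\Delta_j$. We estimate each on its own partition:
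$$
\widehat V=\frac1N\sum_t\sup_{b\in\mathcal G}\Big\{1-\sum_{j=1}^J\operatorname*{avg}_{s\in I_j(t)}\Delta_j(b,z_s)\Big\},\qquad
\widehat U=\frac1N\sum_tu(\beta_i(o_t),z_t).
$$
As in the earlier theorem, the verifier needs a bound on the error from pooling. Let $\tau$ be any function of $o_1,\dots,o_N$ with
$$
\tau\ge\frac1N\sum_{t,j}\tau_j(t),\qquad
\tau_j(t)=\operatorname*{avg}_{s\in I_j(t)}\big(\operatorname{dist}_{w_j}+\operatorname{dist}_{w_{j+1}}\big)(P_s,P_t).\tag{6}
$$
For $\delta\in(0,1)$, put $\varepsilon_N=\sqrt{2\log(8n/\delta)/N}$. Our certificate is
$$
\tilde\varepsilon=\widehat V-\widehat U+\tau+\gamma+(J+2)\varepsilon_N .
$$

**Theorem 5.1.** *Take any prior and any strategy profile, and fix $1=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_J>0$. The following statements hold for the agent with probability at least $1-\delta/n$, and hence for all agents with probability at least $1-\delta$.*

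1. *The certificate is valid: $\tilde\ell\le\tilde\varepsilon$.*
2. *If $\mathcal G$ is finite, then*
$$
\tilde\varepsilon-\tilde\ell\le2\tau+\gamma+2(J+2)\varepsilon_N+\sum_{j=1}^J(\lambda_{j-1}-\lambda_j)\operatorname{cost}(w_j)+2\lambda_J+\frac{\log|\mathcal G|}N\sum_{j=1}^J\frac{K_j}{\lambda_j}.
$$
3. *If $J=1$, $w_1=\gamma=0$, $\mathcal G=\mathcal A$, and $p\ge1$ bounds the pseudo-dimension of $\{u(b,\cdot):b\in\mathcal A\}$, then*
$$
\tilde\varepsilon-\tilde\ell\le2\tau+6\varepsilon_N+C\sqrt{pK_1/N}.
$$

*Proof sketch.* Condition on the observations. An expected supremum is at least the supremum of the expectations, so validity needs no complexity term. For the excess, Lemma 3.1 replaces each empirical increment by $1-\lambda_j$ times its mean. Summation by parts gives
$$
1-\sum_j(1-\lambda_j)\Delta_j=\sum_j(\lambda_{j-1}-\lambda_j)u_{w_j}+\lambda_J.\tag{7}
$$
The right side is a convex combination of smoothed utilities and the constant $1$, so the smoothing costs control its best-response value. Appendix A contains the full proof. ∎

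To compare with the earlier theorem, take the parameters of part 3 and a partition of the observation space into $K$ cells. Let $N_B$ be the number of samples in cell $B$. Mapping observations to bids cannot increase total variation, so (1) and part 1 give
$$
\tilde\ell\le\sum_B\frac{N_B}N\sup_b\operatorname*{avg}_{s:\,o_s\in B}u(b,z_s)-\widehat U+2\sum_B\frac{N_B}N\tau_B+3\varepsilon_N.\tag{8}
$$
Up to constant factors, this is Theorem 6.8 of Pieroth and Sandholm with an exact supremum and with two error terms removed. The factor $2$ on $\tau_B$ also appears in their Theorem 6.3, from which their term is derived. If a finite search is preferred, taking $w_1>0$ permits one without dispersion.

Apart from the pooling and confidence terms, the excess in (8) is $O(\sqrt{pK/N})$. Table 2 evaluates it using the pseudo-dimension bounds in their Table 1.

| Mechanism | Earlier dispersion term | Our excess term |
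|---|---|---|
| First-price single-item | $n\sqrt{K/N}$ | $\sqrt{K/N}$ |
| Discriminatory or uniform-price, $m$ units | $nm^2\sqrt{K/N}$ | $\sqrt{mK/N}$ |
| First-price combinatorial, $l$ items | $(n+1)^{2l}\sqrt{lK/N}$ | $\sqrt{l2^lK/N}$ |

*Table 2: Comparison for $K$ equally filled cells, ignoring logarithmic factors.*

### 5.2 Rates of convergence

Let $0<\alpha\le1$ and $L>0$ be known, and let $|\cdot|$ be the maximum norm on observations.

**Theorem 5.2.** *In each case below there is a certificate that satisfies, with probability at least $1-\delta/n$,*
$$
\tilde\ell\le\tilde\varepsilon\le\tilde\ell+O(r_N+\varepsilon_N\log N).
$$
*The implied constant depends only on $d,\alpha,L$, and on $\sigma$ where stability is assumed.*

**(a)** *Suppose $o\in[0,1]^d$ and $\operatorname{dist}_0(P_o,P_{o'})\le L|o-o'|^\alpha$. Then $r_N=(p/N)^{\alpha/(2\alpha+d)}$, with $p$ as in Theorem 5.1. Given a $\sigma$-stable smoothing, $p$ may be replaced by $D\log N$.*

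**(b)** *Suppose $o\in[0,1]^d$, $d>\alpha$, and $W(P_o,P_{o'})\le L|o-o'|^\alpha$. Given a $\sigma$-stable smoothing,*
$$
r_N=\Big(\frac{D\log N}N\Big)^{\alpha/(\alpha+2d)}.
$$

**(c)** *Suppose $o$ is real and $\sum_kW(P_{x_k},P_{x_{k+1}})\le L$ for every increasing sequence $(x_k)$ of observations. Given a $\sigma$-stable smoothing, $r_N=(D/N)^{1/3}\log^{4/3}N$.*

Part (c) includes the case $d=\alpha=1$ omitted from (b). No condition is placed on the distribution of the observation.

*Proof sketch.* For (b) and (c), let the widths double from the target error $\varepsilon$ to a constant. At width $w_j$, pool beliefs within Wasserstein distance about $\varepsilon w_j$, and take $\lambda_j\approx\varepsilon/w_j$. In (b), the sampling term is largest at the first level, where it is about $D\varepsilon^{-2d/\alpha}/N$. Appendix A gives the exact choices. ∎

## 6 Guarantees on stability for four mechanisms

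The results of this section allow arbitrary tie-breaking.

### 6.1 Private values

In a *pay-as-bid* auction, valuations and bids are $[0,1]$-valued functions on a finite set of outcomes, with the maximum norm. The agent receives an outcome $S$ maximizing $b(S)-c(S)$, where $c$ depends on the opponents' bids. Its utility is $\theta(S)-b(S)$. Three of our four mechanisms have this form.

- **First-price combinatorial auction.** Outcomes are bundles, and $b(\emptyset)=\theta(\emptyset)=0$. The number $c(S)$ is the drop in the opponents' maximum total bid when $S$ is removed. Here $D\le2^l-1$.
- **First-price single-item auction.** This is the case $l=1$.
- **Discriminatory auction over $m$ units.** Outcomes are quantities. Let $b_1\ge\dots\ge b_m$ be the agent's bids and $c_1\le\dots\le c_m$ the $m$ highest competing bids. Put $b(S)=\frac1m\sum_{k\le S}b_k$, and define $c(S)$ and $\theta(S)$ likewise. Here $D=m$.

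**Theorem 6.1.** *Consider a pay-as-bid auction with private values whose bid space is convex and contains the valuations. With $\eta=5w$, put*
$$
u_w(b,z)=\frac{\max_S\big(b+\eta(\theta-b)-c\big)(S)-\max_S(b-c)(S)}{\eta}
$$
*for $\eta\le1$, and $u_w=1$ otherwise. This is a $5$-stable smoothing.*

*Proof.* Let $\pi=\theta-b$ and $g(S)=\max_{S'}(b-c)(S')-(b-c)(S)\ge0$. For $\eta\le1$,
$$
u_w=\max_S\{\pi(S)-g(S)/\eta\}.
$$
This is at most $1$ and nondecreasing in $w$. It is at least $u$, because $g$ vanishes at the awarded outcome. It is $1$-Lipschitz in $\theta$. Changing $b$ and $c$ by at most $r$ changes it by at most $r+4r/\eta\le r/w$. So it is a smoothing.

The bid $b^+=b+\eta\pi$ lies in $\mathcal A$ and depends only on $b$ and $o$. Let $S^+$ be the outcome it receives. Evaluating both maxima in the definition at $S^+$ gives
$$
u_w(b,z)\le\pi(S^+)=u(b^+,z)+\eta\pi(S^+)\le u(b^+,z)+5w.
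$$
Hence $V_w\le V+5w$. For $\eta>1$ the same inequality holds, because truthful bidding gives $V\ge0$. ∎

Each evaluation of this smoothing takes two winner determinations. If bids and valuations are sums of terms involving at most $k$ items each, then $D\le l^k$, and Theorem 5.2 gives bounds polynomial in $l$.

In the *uniform-price auction*, bids and valuations are nonincreasing vectors in $[0,1]^m$. The vector $c=(c_1,\dots,c_m)$ is as above, and all three carry the maximum norm. The $m$ highest bids win, and each pays the highest losing bid. We divide utility by $m$.

**Theorem 6.2.** *In the uniform-price auction with private values, the envelope (4) is $7$-stable.*

The proof raises every bid by $5w$ and caps it at the valuation. It is in Appendix B.

### 6.2 Interdependent values

Example 4.1 shows that interdependent values require a further condition. A population version of dispersion suffices.

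**Theorem 6.3.** *Suppose that for all $o$, $b$, and $r>0$, the following event has $P_o$-probability at least $1-\kappa r$:*
$$
u(b',\theta,y')\le u(b,\theta,y)+r\quad\text{whenever }\max\{\|b-b'\|,\rho(y,y')\}\le r.
$$
*Then the envelope (4) is $(2+4\kappa)$-stable.*

*Proof.* Points at distance greater than $2w$ do not affect (4). On the event with $r=2w$ we therefore have $u_w\le u+2w$. Off it, $u_w\le u+2$. Take expectations and then the supremum over $b$. ∎

In all four mechanisms, the event holds whenever no such perturbation can change the allocation. In a pay-as-bid auction with $M$ outcomes, a change requires two values of $b-c$ within $4r$ of each other. So if every difference $c(S)-c(S')$, $S\ne S'$, has conditional density at most $\kappa_0$, we may take $\kappa=4M^2\kappa_0$. In the uniform-price auction, a change requires $|b_k-c_k|\le2r$ for some $k$. If every $c_k$ has conditional density at most $\kappa_0$, we may take $\kappa=4m\kappa_0$.

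### 6.3 Stochastically increasing beliefs

Pieroth and Sandholm note that the distances between beliefs can be hard to determine. In the standard single-item model, they need not be determined.

**Corollary 6.4.** *Consider a first-price single-item auction with a real observation. Suppose $\mathbb E[f(\theta,c)\mid o]$ is nondecreasing in $o$ for every bounded nondecreasing $f$. Then Theorem 5.2(c) applies with $D=1$ and $L=2$, provided values are private or $c$ has uniformly bounded conditional densities.*

*Proof.* For $o<o'$, the theorem of Strassen (1965) couples the two beliefs so that $\theta\le\theta'$ and $c\le c'$. Hence $W(P_o,P_{o'})\le\mathbb E[\theta+c\mid o']-\mathbb E[\theta+c\mid o]$. These bounds telescope to at most $2$. Stability follows from Theorem 6.1 or 6.3. ∎

The monotonicity hypothesis holds in the affiliated model of Milgrom and Weber (1982, Theorem 5) whenever the opponents' strategies are nondecreasing.

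## 7 Limits of sampling-based verification

Consider the first-price combinatorial auction with three bidders and any tie-breaking rule. Call a bid space *rich* if it contains all monotone gross-substitutes bids or all monotone supermodular bids. The unrestricted bid space is rich, and so is each of these two classes.

**Theorem 7.1.** *Fix $d,\alpha,L$ and one of the cases (a), (b), (c) of Theorem 5.2. Let $r$ be $\alpha/(2\alpha+d)$, $\alpha/(\alpha+2d)$, or $1/3$, respectively. There is $c_0>0$ with the following property. For every $l\ge1$, every $N\ge2^l$, and every rich bid space, there are a strategy profile and two finite families of priors such that:*

1. *All values are private and additive, and bidder 1's beliefs satisfy the closeness condition of the chosen case.*
2. *Under each prior in the first family, the profile is an exact equilibrium.*
3. *Under each prior in the second family, bidder 1's loss is at least*
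$$
\varepsilon_*=\frac{c_0}{l^3\log^2N}\Big(\frac{2^l}N\Big)^{r}.
$$
4. *No test using $N$ samples identifies the family with probability at least $2/3$ under every prior.*

*In case (a), the closeness condition holds even for $2d_{\rm TV}$. In case (c) with $l=1$, bidder 1's beliefs satisfy the hypothesis of Corollary 6.4.*

*Proof sketch.* Two bidders have identical values and bid truthfully. They leave a random bundle cheap, at a price whose distribution makes bidder 1 indifferent over a range of bids. We perturb this distribution separately for each bundle and each small cube of observations. Perturbations of one sign preserve the equilibrium, and those of the other sign create a profitable deviation. Matching moments hides the difference. The full proof is in Appendix C. ∎

A certificate with $\tilde\ell\le\tilde\varepsilon<\tilde\ell+\varepsilon_*$ with probability $2/3$ would give such a test, by comparing $\tilde\varepsilon$ with $\varepsilon_*$. Since $l\le\log_2N$, the rates in Table 1 are optimal up to powers of $\log N$. At $N=2^l$, the theorem says that $2^l$ samples cannot distinguish zero loss from a loss of order $l^{-5}$. No sample bound polynomial in $l$ and $1/\varepsilon$ therefore exists for substitutes or for complements.

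## 8 Conclusions and future research

Equilibrium verification under interdependent priors does not require regular strategies. With private values or bounded densities, it also does not require closeness in total variation. Estimating each scale of the utility on its own partition gives the optimal rate for first-price auctions, in both the sample size and the number of items.

Several questions remain. Our upper and lower bounds differ by logarithmic factors, and we have no matching lower bound for the uniform-price auction. The search over bids can take time exponential in $D$. Finally, the lower bound uses correlated opponents, so it does not settle the question about substitutes and complements for fully independent bidders.

## A Proofs for interdependent priors (Section 5)

### A.1 Proof of Theorem 5.1

Let $\mathbb E'$ denote expectation given $o_1,\dots,o_N$. Under this conditioning, the partitions are fixed and the $z_t$ are independent with laws $P_t$. Define
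$$
\Phi(o)=\sum_j(\lambda_{j-1}-\lambda_j)V_{w_j}(o)+\lambda_J\in[-1,1].
$$

**Concentration.** Changing $z_s$ changes the level-$j$ average by at most $2/|I_j(s)|$, and only for the $|I_j(s)|$ indices $t$ in that block. It therefore changes $\widehat V$ by at most $2J/N$. By (2), each of the following fails with probability at most $\delta/(4n)$:
$$
\begin{aligned}
|\widehat V-\mathbb E'\widehat V|&\le J\varepsilon_N,&\qquad |\widehat U-\mathbb E\widehat U|&\le\varepsilon_N,\\
|\operatorname*{avg}_tV(o_t)-\mathbb EV|&\le\varepsilon_N,&|\operatorname*{avg}_t\Phi(o_t)-\mathbb E\Phi|&\le\varepsilon_N.
\end{aligned}\tag{9}
$$
Assume all four hold. By (5), for all $b$, $j$, and $t$,
$$
\Big|\operatorname*{avg}_{s\in I_j(t)}P_s\Delta_j(b,\cdot)-P_t\Delta_j(b,\cdot)\Big|\le\tau_j(t).\tag{10}
$$

**Part 1.** Moving the expectation inside each supremum and using (10) gives
$$
\mathbb E'\widehat V\ge\operatorname*{avg}_t\sup_{b\in\mathcal G}P_tu_{w_1}(b,\cdot)-\tau\ge\operatorname*{avg}_tV(o_t)-\gamma-\tau.
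$$
If $w_1>0$, the last step holds because $u_{w_1}\ge u$ is $(1/w_1)$-Lipschitz in $b$. If $w_1=0$, it holds because then $\mathcal G=\mathcal A$. Now (9) yields $\tilde\ell=\mathbb EV-\mathbb E\widehat U\le\tilde\varepsilon$.

**Part 2.** For a block $I$ of level $j$, put
$$
\xi_j(I)=\max_{b\in\mathcal G}\ \operatorname*{avg}_{s\in I}\big[(1-\lambda_j)P_s\Delta_j(b,\cdot)-\Delta_j(b,z_s)\big].
$$
Lemma 3.1 gives $\mathbb E'\xi_j(I)\le\log|\mathcal G|/(\lambda_j|I|)$. By (10), every $b\in\mathcal G$ satisfies
$$
\operatorname*{avg}_{s\in I_j(t)}\Delta_j(b,z_s)\ge(1-\lambda_j)P_t\Delta_j(b,\cdot)-\tau_j(t)-\xi_j(I_j(t)).
$$
Together with (7), this bounds the $t$-th supremum in $\widehat V$ by $\Phi(o_t)+\sum_j[\tau_j(t)+\xi_j(I_j(t))]$. Since $\sum_t1/|I_j(t)|=K_j$,
$$
\mathbb E'\widehat V\le\operatorname*{avg}_t\Phi(o_t)+\tau+\frac{\log|\mathcal G|}N\sum_j\frac{K_j}{\lambda_j}.
$$
Because $V\ge-1$, we also have
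$$
\mathbb E\Phi\le\mathbb EV+\sum_j(\lambda_{j-1}-\lambda_j)\operatorname{cost}(w_j)+2\lambda_J.
$$
These two inequalities and (9) prove the claim.

**Part 3.** Here $1-\Delta_1=u$. Apply (3) on each block and use (10):
$$
\mathbb E'\widehat V\le\operatorname*{avg}_tV(o_t)+\tau+\frac CN\sum_I\sqrt{p|I|}\le\operatorname*{avg}_tV(o_t)+\tau+C\sqrt{pK_1/N}.
$$
The claim follows from (9). ∎

### A.2 Proof of Theorem 5.2

Each case has a target error $\varepsilon$. If $\varepsilon>1/2$, the constant certificate $2$ suffices, so assume $\varepsilon\le1/2$. Whenever we use part 2 of Theorem 5.1, we take $w_1=\gamma=\varepsilon$ and let $\mathcal G$ be an $\varepsilon^2$-net. Then $\log|\mathcal G|=O(D\log N)$. For $h\le1$, the cube $[0,1]^d$ splits into at most $(2/h)^d$ cubes of side at most $h$, and these induce a partition of the samples.

**(a)** Use one level, with $h=(p/N)^{1/(2\alpha+d)}$, $\varepsilon=h^\alpha$, and $\tau=L\varepsilon$. Then $\sqrt{pK_1/N}=O(\varepsilon)$, and part 3 applies.

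Under stability, replace $p$ by $D\log N$ and use part 2 with $J=1$ and $\lambda_1=\varepsilon$. The same $\tau$ is valid by (1). The sampling term is $O(D\log N/(Nh^d\varepsilon))=O(\varepsilon)$, and $\operatorname{cost}(w_1)+2\lambda_1\le(\sigma+2)\varepsilon$.

For the other two cases, let $J=\lfloor\log_2(1/\varepsilon)\rfloor+1=O(\log N)$ and $w_j=2^{j-1}\varepsilon$. Then $1/2<w_J\le1$, and (1) gives
$$
\tau_j(t)\le\frac2{w_j}\operatorname*{avg}_{s\in I_j(t)}W(P_s,P_t).\tag{11}
$$

**(b)** Put $q=d/\alpha>1$, $a=(q-1)/(2q+2)$, and $\varepsilon=(D\log N/N)^{1/(1+2q)}$. At level $j$, use cubes of side at most $h_j$, where
$$
h_j^\alpha=\varepsilon w_j2^{-a(j-1)},\qquad\lambda_j=2^{-(1+a)(j-1)}.
$$
By (11), we may take $\tau=2L\varepsilon\sum_j2^{-a(j-1)}=O(\varepsilon)$. The smoothing costs contribute at most
$$
\sigma\sum_{j\ge2}\lambda_{j-1}w_j=2\sigma\varepsilon\sum_{j\ge2}2^{-a(j-2)}=O(\varepsilon),
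$$
and $\lambda_J\le2\varepsilon$. Finally,
$$
K_j/\lambda_j\le2^d\varepsilon^{-2q}\,2^{(j-1)(1+a-(1-a)q)}=2^d\varepsilon^{-2q}\,2^{-(j-1)(q-1)/2}.
$$
The sampling term is therefore $O(\varepsilon^{-2q}D\log N/N)=O(\varepsilon)$.

**(c)** Put $\varepsilon=(D\log N/N)^{1/3}$ and $\lambda_j=\varepsilon/w_j$. Sort the samples by observation. At level $j$, form consecutive blocks of size $\lceil N\varepsilon w_j\rceil$, the last possibly smaller. Then $K_j\le2/(\varepsilon w_j)$.

Let $L_I$ be the sum of the Wasserstein distances between consecutive beliefs in block $I$. At each level, $\sum_IL_I\le L$. The term $s=t$ in (11) vanishes, so the triangle inequality gives
$$
\frac1N\sum_t\tau_j(t)\le\frac2{Nw_j}\sum_I(|I|-1)L_I\le2L\varepsilon.
$$
We may thus take $\tau=2LJ\varepsilon$. The smoothing costs contribute at most $\sigma J\varepsilon$, and $\lambda_J\le2\varepsilon$. The sampling term is $O(JD\log N/(N\varepsilon^2))=O(J\varepsilon)$. ∎

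## B Proof for the uniform-price auction (Section 6)

The price is the $(m+1)$-st largest entry of $(b,c)$, so it is monotone and $1$-Lipschitz. The agent wins a $k$-th unit if $b_k>c_k$. Whenever it wins a $k$-th unit, the price lies in $[c_k,b_k]$.

Fix $b$ and put $b_k^+=\min\{b_k+5w,\theta_k\}$. This is a valid bid that depends only on $b$ and $o$. Let $P^+$ be the price at $(b^+,y)$. Take any $(b',y')$ within distance $2w$ of $(b,y)$, and let $P'$ be its price. Then $P^+\le P'+7w$. Every unit won by $b^+$ has nonnegative surplus, since $P^+\le b_k^+\le\theta_k$.

Suppose $b'$ wins a $k$-th unit against $y'$. Then $b_k'\ge P'\ge c_k'$, so $b_k+5w>c_k$. There are two cases.

- If $\theta_k>c_k$, then $b^+$ also wins a $k$-th unit, with surplus at least $\theta_k-P'-7w$.
- If $\theta_k\le c_k$, then $\theta_k-P'\le c_k-c_k'\le2w$.

Summing over units and dividing by $m$ gives $u(b',\theta,y')\le u(b^+,\theta,y)+7w$. Points at distance greater than $2w$ do not affect (4). Hence $V_w\le V+7w$, which proves Theorem 6.2. ∎

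## C Proof of the lower bound (Section 7)

In case (c), set $d=\alpha=1$.

### C.1 The priors

Let $k=\lceil l/2\rceil$ and $\nu=1/l$. Following Graham and Sloane (1980), group the $k$-subsets of $[l]$ by the sum of their elements modulo $l$, and let $\mathcal T$ be a largest group. No two members of $\mathcal T$ differ by a single swap. Its size $M$ satisfies $2^l/(l(l+1))\le M\le2^l$.

Put $\zeta=\min\{L,1\}/36$ and choose
$$
\begin{array}{llll}
\text{cases (a), (c):}&\chi=2\alpha,&a=\zeta h^\alpha/6,&\omega=1/4,\\
\text{case (b):}&\chi=\alpha/2,&a=\zeta h^{\alpha/2},&\omega=9a,
\end{array}
$$
where $1/h=\lceil100(N/M)^{1/(d+\chi)}\rceil$. In all cases,
$$
9a\le\omega\le\tfrac14,\qquad21a^2/\omega\le h^\chi,\qquad a=\Omega((M/N)^r).\tag{12}
$$

Let $H_0(v)=\min\{2v,\,1/(4(1-v)),\,1\}$ on $[0,1]$. On $[\frac14,\frac12]$ it equals $1/(4(1-v))$, and its density there lies in $[\frac49,1]$. With $\Lambda(t)=(1-|2t-1|)_+$, define
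$$
H_x(v)=H_0(v)+xa\,\Lambda\big((v-\tfrac14)/\omega\big),\qquad|x|\le1.
$$
The density changes by at most $2a/\omega\le2/9$, so $H_x$ is a distribution function.

Split $[0,1]^d$ into cubes $Q$ of side $h$. There are $\Gamma=Mh^{-d}$ pairs $(Q,T)$ with $T\in\mathcal T$, and $100\le\Gamma\le101^dN$. A prior is specified by numbers $x_{Q,T}\in[-1,1]$. For $o\in Q$, put $x(o,T)=x_{Q,T}\psi(o)$, where $\psi(o)$ is $2/h$ times the distance from $o$ to the boundary of $Q$. The function $\psi$ takes values in $[0,1]$ and has mean $1/(d+1)$ on each cube. Moreover,
$$
|x(o,T)-x(o',T)|\le2\min\{1,|o-o'|/h\}\le2(|o-o'|/h)^\alpha.
$$

Draw bidder 1's observation $o$ uniformly from $[0,1]^d$, and independently draw $T$ uniformly from $\mathcal T$. Then draw $v$ from
$$
F_{o,T}=\varphi(o)H_{x(o,T)}+(1-\varphi(o))U.
$$
Here $U$ is the uniform distribution function on $[\frac34,1]$, and $\varphi(o)=1-\zeta o[1]$, with $o[1]$ the first coordinate of $o$.

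Bidder 1 values every item at $\nu/k$. Bidders 2 and 3 observe $(T,v)$. Both value items in $T$ at $\nu v/k$ and all other items at $\nu$. Valuations are additive, and all bundle values lie in $[0,1]$.

Bidders 2 and 3 bid truthfully, which every rich bid space allows. Neither can win a bundle for less than its value, because giving that bundle to the other would raise the total bid. Both therefore have zero loss. For bidder 1, $c(S)$ is their common value for $S$.

**Closeness of beliefs.** Couple two beliefs with the same $T$. We have $d_{\rm TV}(H_x,H_{x'})=a|x-x'|$ and $\int|H_x-H_{x'}|=a\omega|x-x'|/2$. Also $\rho=\nu|v-v'|\le|v-v'|$. Consequently,
$$
d_{\rm TV}(P_o,P_{o'})\le(\zeta+2ah^{-\alpha})|o-o'|^\alpha,\qquad
W(P_o,P_{o'})\le(\zeta+a\omega h^{-\alpha})|o-o'|^\alpha.
$$
The first coefficient is at most $L/2$ in case (a). The second is at most $L$ in all cases. This proves property 1.

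In case (c), $F_{o,T}(v)$ is nonincreasing in $o$. For $v\in[\frac14,\frac12]$, it is Lipschitz in $o$ with derivative at most $-\zeta/3+2a/h=0$. For other $v$, it depends on $o$ only through $\varphi$, and $H_0\ge U$. This gives the monotonicity claimed for $l=1$.

### C.2 Equilibrium and deviations

Fix $(o,T)$, write $\varphi=\varphi(o)$, and put $R(v)=(1-v)F_{o,T}(v)$. Let $q=\frac14+\frac\omega2$. Then
$$
R(\tfrac12)=\varphi/4,\qquad R(q)=\varphi/4+\varphi(1-q)a\,x(o,T).\tag{13}
$$
If $x(o,T)\le0$, then $R\le\varphi/4$ everywhere. For $v\le\frac34$, this follows from the definition of $H_0$. For $t=1-v\le\frac14$, it follows from
$$
R(v)-\varphi/4=(1-4t)\big((1-\varphi)t-\varphi/4\big)\le0.
$$

For $\mathcal S\subseteq\mathcal T$, let $q_S=q$ if $S\in\mathcal S$ and $q_S=\frac12$ otherwise. We define a bid $b_{\mathcal S}$ in whichever of the two classes the bid space contains. Ties in $v$ have probability zero and are ignored.

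**Complements.** Put
$$
b_{\mathcal S}(S)=\nu\big[(|S|-k)_++q_S\mathbf 1\{|S|=k\}\big].
$$
Consider the marginal bid for an item that brings a bundle to size $j$. In units of $\nu$, it is $0$ for $j<k$, lies in $[\frac14,\frac12]$ for $j=k$, lies in $[\frac12,\frac34]$ for $j=k+1$, and is $1$ afterwards. So the bid is monotone and supermodular.

Every nonempty $S\ne T$ has $b_{\mathcal S}(S)<c(S)$. Bidder 1 therefore receives $T$ if $v<q_T$, and nothing otherwise. Its expected utility is $\nu R(q_T)$.

**Substitutes.** Put
$$
b_{\mathcal S}(S)=\frac\nu k\Big[\tfrac12\min\{|S|,k\}-(\tfrac12-q)\mathbf 1\{S\in\mathcal S\}\Big].
$$
In units of $\nu/k$, the marginal bid is $\frac12$ for $j<k$, lies in $[\frac14,\frac12]$ for $j=k$, lies in $[0,\frac14]$ for $j=k+1$, and is $0$ afterwards. So the bid is monotone and submodular.

By Reijnierse et al. (2002), a submodular $b$ is gross substitutes if, for every $S$ and all distinct $i_1,i_2,i_3\notin S$, the largest of the three sums of the form $b(S\cup\{i_1,i_2\})+b(S\cup\{i_3\})$ is attained at least twice. No two members of $\mathcal T$ differ by one swap, so the indicator lowers at most one of these sums. The condition therefore holds.

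Items outside $T$ cost more than any marginal bid and are never awarded to bidder 1. It receives $T$ if $v<q_T$, a $(k-1)$-subset of $T$ if $q_T<v<\frac12$, and nothing if $v>\frac12$. Its expected utility is $\frac\nu k[(k-1)R(\frac12)+R(q_T)]$.

**The profile.** Bidder 1 always bids $b_\emptyset$. In both versions, this earns $\nu\varphi/4$ given $(o,T)$.

Suppose $x(o,T)\le0$. We show that no bid $b$ earns more, using the posted-price argument of Myerson (1981). Put $t=1-v$ and
$$
X(S)=\frac\nu k|S\cap T|,\qquad\pi(S)=\theta(S)-b(S)+\Big(\nu-\frac\nu k\Big)|S\setminus T|.
$$
Then $b(S)-c(S)=tX(S)-\pi(S)$, and the utility from $S$ is at most $\pi(S)$. The function $\Psi(t)=\max_S\{tX(S)-\pi(S)\}$ is convex and piecewise linear, has slopes in $[0,\nu]$, and satisfies $\Psi(0)\ge0$. On $[0,1]$ we can thus write
$$
\Psi(t)=\Psi(0)+\sum_jm_j(t-t_j)_+,\qquad m_j\ge0,\quad\sum_jm_j\le\nu,\quad t_j\in[0,1].
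$$
Away from the kinks, the awarded bundle has $\pi(S)=t\Psi'(t)-\Psi(t)\le\sum_jm_jt_j\mathbf 1\{t>t_j\}$. The expected utility is therefore at most $\sum_jm_jR(1-t_j)\le\nu\varphi/4$. Hence the profile is an exact equilibrium whenever all $x_{Q,T}\le0$.

For general parameters, bidder 1 can deviate on each cube $Q$ to $b_{\mathcal S}$ with $\mathcal S=\{T:x_{Q,T}>0\}$. By (13) and $\varphi(1-q)\ge\frac14$, in both versions
$$
\tilde\ell\ge\frac{\nu a}{4k(d+1)}\operatorname*{avg}_{Q,T}(x_{Q,T})_+.\tag{14}
$$

### C.3 Matching moments

Let $\kappa=\lceil\log_{10}\Gamma\rceil+2=O(\log N)$ and $x_*=\kappa^{-2}$. Take the nodes $t_j=(\cos(j\pi/\kappa)-1)/2\in[-1,0]$ for $0\le j\le\kappa$. Lagrange interpolation gives coefficients $A_j$ with
$$
f(x_*)=\sum_jA_jf(t_j)
$$
for every polynomial $f$ of degree at most $\kappa$. They sum to $1$. Since $x_*$ lies to the right of all nodes, $A_j$ has sign $(-1)^j$.

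Apply the identity to $f(x)=C_\kappa(1+2x)$, where $C_\kappa$ is the Chebyshev polynomial of the first kind. As $f(t_j)=(-1)^j$ and $1+2\kappa^{-2}\le\cosh(2/\kappa)$,
$$
\sum_j|A_j|=C_\kappa(1+2\kappa^{-2})\le\cosh2<4.
$$
Thus $A=\sum_j(A_j)_+<5/2$. The probability measures
$$
\mu_0=\frac1A\sum_j(A_j)_+\delta_{t_j},\qquad\mu_1=\frac1A\Big(\delta_{x_*}+\sum_j(-A_j)_+\delta_{t_j}\Big)
$$
have equal moments up to order $\kappa$. The first is supported in $[-1,0]$, and the second gives mass at least $2/5$ to $x_*$.

The first family consists of the priors with all parameters in the support of $\mu_0$. It has property 2. The second consists of the priors with all parameters in the support of $\mu_1$ and at least a fifth of them equal to $x_*$. By (12), (14), and $r\le1/3$, each of these has
$$
\tilde\ell\ge\frac{\nu a}{20k(d+1)\kappa^2}\ge\frac{c_0}{l^3\log^2N}\Big(\frac{2^l}N\Big)^r
$$
for a constant $c_0=c_0(d,\alpha,L)>0$. This is property 3.

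### C.4 Indistinguishability

Draw the parameters independently, either all from $\mu_0$ or all from $\mu_1$. By Hoeffding's inequality, the second draw lies in the second family with probability at least $1-e^{-2\Gamma/25}\ge1-e^{-8}$.

Each sample is a function of $(o,T,v)$. Its label $(Q,T)$ is uniform, whatever the parameters. Condition on all labels. The samples with different labels are then independent under either mixture.

Given its label, the pair $(o,v)$ has density $1+x_{Q,T}\,g(o,v)$ relative to its law at $x_{Q,T}=0$. The function $g$ vanishes unless $v\in[\frac14,\frac14+\omega]$, and $|g|\le9a/(2\omega)$. Under the reference law, this interval has probability at most $\omega$. So $\mathbb Eg=0$ and, by (12), $\mathbb Eg^2\le h^\chi$.

Suppose a label has $N'$ samples, with values $g_1,\dots,g_{N'}$. The difference of the two mixture densities for these samples is
$$
\sum_{I\subseteq[N']}\Big(\int x^{|I|}\,d(\mu_1-\mu_0)\Big)\prod_{s\in I}g_s .
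$$
The products are orthogonal under the reference law. Their coefficients vanish for $|I|\le\kappa$ and are otherwise at most $2$ in absolute value. By Cauchy–Schwarz, the total variation distance for this label is at most
$$
\Big(\sum_{j>\kappa}\binom{N'}jh^{\chi j}\Big)^{1/2}.
$$
Now $\mathbb E\binom{N'}j\le(N/\Gamma)^j$, and $Nh^\chi/\Gamma\le1/100$ by the choice of $h$. Sum over labels and apply Jensen's inequality. The total variation distance between the two laws of the whole dataset is at most
$$
\Gamma\Big(\sum_{j>\kappa}100^{-j}\Big)^{1/2}\le\Gamma\,10^{-\kappa}\le\frac1{100}.
$$
A test that is correct with probability $2/3$ on both families would make this distance at least $\frac23(1-e^{-8})-\frac13>\frac1{100}$. This proves property 4 and completes the proof of Theorem 7.1. ∎
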